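\documentclass[onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uX}{\underline{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\begin{document}

\title{Coset Codes Are Optimal for Synthesizing a Noisy Modulo-Two Sum under Weak Dependence or Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob observe a doubly symmetric binary source with crossover probability $p\le 1/2$ and send messages of rates $R_1,R_2$ to Charles. All three share common randomness of rate $C$. Jointly with the sources, the output of Charles must be close in total variation to their modulo-two sum passed through a binary symmetric channel with crossover probability $q\in(0,1/2)$. We prove that coset codes are optimal for this task in two regimes. For each $q$ and each positive weighting of $R_1,R_2$, we determine the least weighted rate at every $C\ge0$, provided $p$ is close enough to $1/2$. For each $p>0$, we determine the least sum rate at every $C\ge0$, provided $q$ is small enough. For $p$ in a fixed interval ending at $1/2$, we also obtain a closed form, valid for all $q$, for the least sum rate and for the common randomness needed to attain it. On the same interval we determine the least sum rate of the lossy K\"orner--Marton problem at every Hamming distortion. The converses rest on a resampling lemma that undoes the binning in an arbitrary code.
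\end{abstract}

\section{Introduction}

Terminals that each see part of the data must often produce samples with a prescribed joint distribution. Algebraic codes can make this cheaper than independently drawn codes do. This article develops a converse technique which shows that, in two regimes of the basic example, no code does better than the algebraic ones.

The setting is due to Atif, Padakandla and Pradhan \cite{app1,app2}. Alice and Bob hold independent and identically distributed (IID) samples of $(X_1,X_2)$ and describe them separately to Charles, at rates $R_1$ and $R_2$. Helped by common randomness of rate $C$, Charles must output samples that appear to come from a given channel $p_{Y|X_1X_2}$. An inner bound based on unstructured codes was given in \cite{app1}, and one based on coset codes in \cite{app2}. The example used to separate them is the noisy K\"orner--Marton problem. The sources are uniform bits that differ with probability $p$, and $Y$ is their modulo-two sum, flipped with probability $q$. Are coset codes optimal for it?

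For $q=0$ they are, because the linear codes of K\"orner and Marton \cite{km} meet the cut-set bound. For $q>0$ that argument fails. With ample common randomness, the cut-set bound on each rate is $h(p*q)-h(q)$. A symmetric coset code splits the noise as $q=a*a$ between the encoders and spends the larger rate $h(p*q)-h(a)$. The same gap occurs in the lossy K\"orner--Marton problem, for which nested linear codes were proposed by Krithivasan and Pradhan \cite{kp}. For the Gaussian analogue, Wagner \cite{wag} showed that lattice codes are within one bit of the optimum.

We prove exact converses. Theorem~\ref{thm:main} gives the trade-off between communication and common randomness for all $C\ge0$. It covers weighted rates when the sources are weakly dependent, and the sum rate when the noise is low. Theorem~\ref{thm:unif} holds on a fixed interval of weakly dependent sources, with no restriction on the noise. It gives the least sum rate for every $q$ and the exact common randomness it requires. It also shows that the sum rate of \cite{kp} is optimal at every distortion. The thresholds that define these regimes are shown to exist but are not computed. To our knowledge, no tight converse has been published for this example with $0<p,q<1/2$.

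Channel synthesis grew out of Wyner's common information \cite{wyner}, and its one-encoder version was solved by Cuff \cite{cuff}. Kurri et al.\ \cite{kurri} solved a two-encoder version for sources that are conditionally independent given the decoder's side information, with randomness shared between each encoder and the decoder. Recent optimality results on the modulo sum \cite{nw,tw} concern lossless recovery. The closest converses are those of Chen, Sun and Xu \cite{csx1,csx2}. For reconstructing \emph{both} sources, they showed that unstructured codes meet the Wagner--Anantharam bound \cite{wa} at low distortion, and in sum rate for weakly dependent symmetric binary sources with equal distortions. From \cite{wa} we borrow a remote source that makes the observations conditionally independent. Like \cite{csx1,csx2}, we then work with posterior means and Lagrangian estimates.

Two obstacles are specific to the sum. First, Charles recovers neither encoder's quantization codeword, and a coset message says almost nothing about any single source letter. A tight converse must therefore find these hidden codewords inside an arbitrary code. We do so by resampling the source block by block, an iteration of the copy argument behind non-Shannon inequalities \cite{zy,mmrv}. We track its effect through extrinsic estimates, as is done in coding theory \cite{mmu}. Second, the converse is exact only if the error of this step is \emph{linear} in the inefficiency of the code. Fano's inequality would lose a logarithmic factor. Lemma~\ref{lem:unbin} avoids that loss.

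\section{Preliminaries and Problem Statement}

Logarithms are natural. Bits are written as signs $\pm1$, so a modulo-two sum is a product, and $\sgn 0=1$. We write $h$ for binary entropy, $a*b=a(1-b)+b(1-a)$, $\uX=(X_1,X_2)$, and $x_{-i}$ for $x^n$ with coordinate $i$ removed. The symbols $c$ and $\kappa$ denote positive constants that may change from line to line. For $|t|\le1$ let
\[
\phi(t)=(1+t)\ln(1+t)-t=\sum_{k\ge2}\frac{(-t)^k}{k(k-1)},\qquad
\Phi(t)=\frac{\phi(t)+\phi(-t)}2=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)}.
\]
A sign with mean $t$ has entropy $\ln2-\Phi(t)$. The divergence between signs with means $u$ and $v$ is $d(u\|v)=\Phi(u)-\Phi(v)-\Phi'(v)(u-v)$.

Let $0<p\le1/2$ and $0<q<1/2$. Put $\rho=1-2p$, $\gamma=1-2q$ and $r=\sqrt\rho$. The target probability mass function (PMF) is
\[
p_{\uX Y}(x_1,x_2,y)=\tfrac18(1+\rho x_1x_2)(1+\gamma x_1x_2y).
\]

\begin{definition}
A code of length $n$ has common randomness $K$, uniform on $[\Theta_0]$ and independent of $\uX^n\sim p_{\uX}^n$. It has two randomized encoders $(X_j^n,K)\mapsto M_j\in[\Theta_j]$ and a randomized decoder $(M_1,M_2,K)\mapsto Y^n$. A triple $(R_1,R_2,C)$ is achievable if there are codes with $\frac1n\ln\Theta_j\le R_j+o(1)$ for $j=1,2$ and $\frac1n\ln\Theta_0\le C+o(1)$, for which the law of $(\uX^n,Y^n)$ is within total variation $o(1)$ of $p^n_{\uX Y}$. The closed set of achievable triples is denoted $\cR_d$.
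\end{definition}

\begin{definition}\label{def:coset}
A \emph{coset test channel} consists of a finite variable $Q$ and signs $N_1,N_2$. They are jointly independent of $\uX$, and given $Q$ the two signs are independent with nonnegative means. Put $W_j=X_jN_j$ and $V=W_1W_2$. The sign $Y$ is generated from $(V,Q)$ in such a way that $(\uX,Y)\sim p_{\uX Y}$. Define
\[
\bar R_j=H(V|Q)-H(N_j|Q),\qquad J_S=I(Y;Q,W_S|\uX),\quad S\subseteq\{1,2\}.
\]
Let $\cR_c$ be the set of triples that satisfy, for some coset test channel,
\begin{equation}\label{eq:region}
R_j\ge\bar R_j\quad(j=1,2),\qquad C+\sum_{j\in S}(R_j-\bar R_j)\ge J_S\quad(S\subseteq\{1,2\}).
\end{equation}
\end{definition}

Each value of $Q$ specifies a \emph{letter} $(t_1,t_2,t_3,m)$, through $\EE N_j=t_j$ and $\EE[Y|V]=m+t_3V$. The marginal constraint says that $(m,t_1t_2t_3)$ has average $(0,\gamma)$. The quantities in \eqref{eq:region} are averages of continuous functions of the letter. Hence $\cR_c$ is closed and convex, and nine letters suffice by Carath\'eodory's theorem.

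For $0<\lambda\le1$, let $R_d(C,\lambda)$ be the minimum of $R_1+\lambda R_2$ over $(R_1,R_2,C)\in\cR_d$. Define $R_c(C,\lambda)$ in the same way from $\cR_c$. By symmetry this covers all positive weights.

\section{Optimality of Algebraic Structured Codes}

\subsection{Unbinning a Message}

We begin with the tool behind our converses. Call a pair $(\eta,w)\in(0,2]\times(0,1]$ \emph{admissible} if
\[
(u-v)^2\le\eta\,d(u\|v)\quad\text{whenever } |u|\le1 \text{ and } 1-w\le|v|\le1.
\]
By Pinsker's inequality, $(2,1)$ is admissible. Moreover, every $\eta$ has an admissible $w$. Indeed, the inequality holds for $u,v\ge1-\eta/4$, where $\Phi''\ge2/\eta$, and $d(1-\eta/4\,\|\,v)\to\infty$ as $v\to1$. For a random vector, write $\|z\|^2=\frac1n\sum_i\EE z_i^2$.

\begin{lem}\label{lem:unbin}
Let $X^n$ be uniform on $\{\pm1\}^n$, and let $M$ be a finite variable jointly distributed with it. Let $U^n$ be the output of an independent binary symmetric channel with input $X^n$ and $\EE[U_i|X_i]=rX_i$, where $r^2\le\bar\rho<1$. Put
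\[
\beta_i=\EE[X_i|M,U_{-i}],\qquad T=\frac1n\Big[\sum_iH(X_i|M,U^n)-H(X^n|M,U^n)\Big]\ge0.
\]
There are a variable $G$, generated from $(X^n,M)$, and functions $\hat\beta_i\in[-1,1]$ of $(M,G)$ with the following property. With $\tilde\beta_i=\EE[X_i|M,G,U_{-i}]$, every admissible pair satisfies
\[
\|\hat\beta-\beta\|^2+\|\tilde\beta-\beta\|^2\le\kappa\Big[\eta T+\frac1n\sum_i\PP(|\beta_i|<1-w)\Big],
\]
where $\kappa$ depends only on $\bar\rho$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

To interpret the lemma, let $M$ be the bin index of a noisy version $W^n$ of $X^n$, and suppose that $U^n$ resolves the bin. Then $T\approx0$ and $\beta$ is essentially a multiple of $W^n$. The lemma goes in the other direction. Whenever $T$ is small, some $G$ plays the role of $W^n$. It reveals $\beta$ without the side information, and it reveals little else about any source letter.

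\subsection{Main Result}

\begin{theorem}\label{thm:main}
We have $\cR_c\subseteq\cR_d$ for all $p$ and $q$. For every $\epsilon\in(0,1/4]$ there is $\delta>0$ such that
\[
R_d(C,\lambda)=R_c(C,\lambda)\qquad\text{for all } C\ge0
\]
in each of the following cases:
\begin{itemize}
\item[(a)] (weak dependence) $p\ge\frac12-\delta$, $\ \epsilon\le q\le\frac12-\epsilon$ and $\epsilon\le\lambda\le1$;
\item[(b)] (low noise) $p\ge\epsilon$, $\ q\le\delta$ and $\lambda=1$.
\end{itemize}
\end{theorem}

The next result is uniform in the noise. For $0\le q\le1/2$ define
\[
R^*(q)=2\Big[h(p*q)-h\Big(\frac{1-\sqrt{1-2q}}2\Big)\Big].
\]

\begin{theorem}\label{thm:unif}
There is an absolute constant $p_0<1/2$ such that the following hold for $p_0\le p\le1/2$.
\begin{itemize}
\item[(a)] For every $q\in(0,1/2)$, we have $R_d(C,1)=R^*(q)$ if $C\ge h(q)$, and $R_d(C,1)>R^*(q)$ if $C<h(q)$.
\item[(b)] Suppose that Charles must instead reproduce $X_1X_2$ with expected Hamming distortion at most $D$. As a function of $D\in[0,p]$, the least sum rate is the lower convex envelope of the curve $(D,R^*(D))$ and the point $(p,0)$.
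\end{itemize}
\end{theorem}

The unstructured bound of \cite{app1} uses PMFs $p_Qp_{\uX}p_{W_1|X_1Q}p_{W_2|X_2Q}p_{Y|W_1W_2Q}$ with marginal $p_{\uX Y}$. Its constraints imply
\begin{equation}\label{eq:unstr}
R_1+R_2\ge I(\uX;W_1W_2|Q),\quad R_1+R_2+C\ge I(\uX Y;QW_1W_2),\quad C\ge I(\uX Y;Q).
\end{equation}
The next corollary bounds its loss from below by a quantity that is positive whenever $p<1/2$.

\begin{corollary}\label{cor}
In both cases of Theorem~\ref{thm:main}, every triple that satisfies \eqref{eq:unstr} for such a PMF has $R_1+R_2\ge R_d(C,1)+\ln2-h(p*q)$.
\end{corollary}

\begin{example}
Consider the two ends of the trade-off. At $C=0$, the constraint $J_\emptyset=0$ forces $m=0$ and $t_1t_2t_3=\gamma$ for every letter. So in both cases of Theorem~\ref{thm:main},
\[
R_d(0,1)=\min_{a_1*a_2*b=q}\big\{2h(p*a_1*a_2)-h(a_1)-h(a_2)+h(q)-h(b)\big\}.
\]

At the other end, $R^*(q)$ is attained by $Y=V$ with $\PP(N_j=-1)=a$ and $a*a=q$. For this test channel, the region printed in \cite[Thm.~1]{app2} would allow $C=h(q)-h(a)$. Theorem~\ref{thm:unif}(a) rules this out for $p\ge p_0$. The reason is that the printed sum constraint omits the term $I(Y;W_1W_2|\uX)$, which is present in that paper's constraints before elimination. The region \eqref{eq:region} keeps this term and also charges for $Q$.
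\end{example}

\section{Proof of the Optimality of Algebraic Structured Codes}

\subsection{Achievability}

The scheme is the coset scheme of \cite{app2}. We analyze it by the random binning method of \cite{osrb}.

\begin{proposition}\label{prop:ach}
$\cR_c\subseteq\cR_d$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Single-Letter Configurations}

A \emph{configuration} is a PMF $p_Q\,p_{\uX}\,p_{M_1|X_1Q}\,p_{M_2|X_2Q}\,p_{Y|M_1M_2Q}$ on finite alphabets, where $Y$ is a sign. Let $\EE_0$ denote expectation when $p_{\uX}$ is replaced by the uniform PMF. Define
\[
\alpha=\EE[X_1|M_1,Q],\quad\beta=\EE[X_2|M_2,Q],\quad\tau_S=\EE[Y|\uX,M_S,Q],\quad\tau=\tau_{12}=\EE[Y|M_1,M_2,Q].
\]
The law of $(X_j,M_j,Q)$ is the same under both measures. Under $\EE_0$ the messages are independent given $Q$. So for all functions $k$,
\begin{equation}\label{eq:null}
\EE_0[\alpha\,k(M_2,Q)]=\EE_0[\beta\,k(M_1,Q)]=0.
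\end{equation}
The true law of $(M_1,M_2,Q)$ has density $1+\rho\alpha\beta$ with respect to its law under $\EE_0$. Hence
\begin{equation}\label{eq:mi}
I(M_1;M_2|Q)=\EE_0\phi(\rho\alpha\beta).
\end{equation}

Give the common randomness a price $\lambda_0>0$, and set
\[
\mu_{12}=\min(\lambda_0,\lambda),\qquad\mu_1=\min(\lambda_0,1)-\mu_{12},\qquad\mu_2=0,\qquad\mu_\emptyset=(\lambda_0-1)_+.
\]
Define the cost of a configuration and, for multipliers $\nu,\nu_0$, its Lagrangian:
\begin{align*}
\cJ&=\EE_0\big[\Phi(\alpha)+\lambda\Phi(\beta)-(1+\lambda)\phi(\rho\alpha\beta)\big]+\sum_S\mu_S\big[\EE\Phi(\tau_S)-\Phi(\gamma)\big],\\
\cL&=\cJ-\nu\big(\EE_0[\tau\alpha\beta]-\gamma\big)-\nu_0\EE_0\tau.
\end{align*}
A coset test channel is a configuration with $M_j=W_j$ and $\cL=\cJ=\bar R_1+\lambda\bar R_2+\sum_S\mu_SJ_S$. Let $\cJ^*$ be the minimum of this cost over coset test channels.

The three points
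\begin{equation}\label{eq:corners}
(\bar R_1,\bar R_2,J_{12}),\quad(\bar R_1,\bar R_2+J_{12}-J_1,J_1),\quad(\bar R_1+J_1-J_\emptyset,\bar R_2+J_{12}-J_1,J_\emptyset)
\end{equation}
satisfy \eqref{eq:region}. This uses $J_{12}-J_1\ge J_2-J_\emptyset$, which holds because $W_1,W_2$ are independent given $(\uX,Q)$. They have $R_1+\lambda R_2+\lambda_0C=\cJ$ when $\lambda_0\le\lambda$, $\lambda\le\lambda_0\le1$ and $\lambda_0\ge1$, respectively. Therefore
\begin{equation}\label{eq:support}
\min_{\cR_c}\,(R_1+\lambda R_2+\lambda_0C)\le\cJ^*.
\end{equation}

\subsection{Analysis of an Arbitrary Code}

Fix a sequence of codes that achieves $(R_1,R_2,C)$. Adjoin to the source IID uniform signs $U_i$ such that $X_{1i},X_{2i}$ are independent given $U_i$, each with mean $rU_i$. The code does not use $U^n$. Let $I$ be an independent uniform index, and put
\[
Q=(K,I,U_{-I}),\qquad\uX=\uX_I,\qquad Y=Y_I.
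\]
Together with the messages, these variables form a configuration. The law of $(\uX,Y)$ converges to $p_{\uX Y}$. Hence $\EE_0\tau\to0$ and $\EE_0[\tau\alpha\beta]\to\gamma$, and $\cJ=\cL+o(1)$ for fixed multipliers. Let
\[
\hat R_j=\frac1nI(X_j^n;M_j|K),\qquad T_j=\frac1n\Big[\sum_iH(X_{ji}|M_j,U^n,K)-H(X_j^n|M_j,U^n,K)\Big].
\]

\noindent\textbf{Step 1: The cost of randomness.} We have $R_j\ge\hat R_j-o(1)$. For each $S$,
\[
H(K)+\sum_{j\in S}\big[H(M_j|K)-n\hat R_j\big]\ge H(K,M_S|\uX^n)\ge I(Y^n;K,M_S|\uX^n).
\]
Continuity of entropy gives $H(Y^n|\uX^n)=nh(q)+o(n)$. Since $U^n$ is independent of $(K,M_S,Y^n)$ given $\uX^n$,
\[
H(Y^n|\uX^n,K,M_S)\le\sum_iH(Y_i|\uX_i,U_{-i},K,M_S)=n\big[\ln2-\EE\Phi(\tau_S)\big].
\]
It follows that
\begin{equation}\label{eq:rand}
C+\sum_{j\in S}(R_j-\hat R_j)\ge\EE\Phi(\tau_S)-\Phi(\gamma)-o(1).
\end{equation}

\noindent\textbf{Step 2: The gain from binning.} Let $\sigma$ be a sign that Charles can compute, that is, a function of $(M_1,M_2,K,I)$. For $\theta>0$ define the \emph{mismatch}
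\[
\Delta=\EE_0(\alpha-\sigma\theta\beta)^2.
\]
A small mismatch means that Charles can convert Bob's hidden codeword into Alice's. The next proposition shows that each encoder can then save little more than the mutual information \eqref{eq:mi}.

\begin{proposition}\label{prop:master}
Let $p\ge\epsilon$ and $\epsilon\le\theta\le1/\epsilon$. There is $\kappa$, depending only on $\epsilon$, such that for every code, every such $\sigma$ and every admissible $(\eta,w)$,
\begin{align*}
\hat R_1&\ge\EE_0[\Phi(\alpha)-\phi(\rho\alpha\beta)]+T_1-\kappa\rho\big[\Delta+\eta T_2+\PP(|\beta|<1-w)\big],\\
\hat R_2&\ge\EE_0[\Phi(\beta)-\phi(\rho\alpha\beta)]+T_2-\kappa\rho\big[\Delta+\eta T_1+\PP(|\alpha|<1-w)\big].
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:master}.
\end{proof}

\noindent\textbf{Step 3: The cost of mismatch.} Take $\sigma=\sgn\tau$. This defines $\Delta$ for every configuration, and for a code it is a sign that Charles can compute. The next two propositions are purely single-letter statements.

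\begin{proposition}\label{prop:low}
Fix $\epsilon\in(0,1/4]$, $w>0$ and $A<\infty$. There is $q_0>0$ such that the following holds when $q\le q_0$, $p\ge\epsilon$, $\lambda=1$ and $0<\lambda_0\le1$. There are $\nu,\nu_0$ and $\theta\in[\epsilon,1/\epsilon]$ for which every configuration satisfies
\[
\cL\ge\cJ^*+A\big[\Delta+\PP(|\alpha|<1-w)+\PP(|\beta|<1-w)\big].
\]
Moreover, $\cJ^*$ is attained with constant $Q$.
\end{proposition}

\begin{proposition}\label{prop:weak}
Fix $\epsilon\in(0,1/4]$ and let $\bar\lambda=2/\Phi(2\epsilon)$. There are $c,\rho_0>0$ such that the following holds when $\rho\le\rho_0$, $\epsilon\le q\le\frac12-\epsilon$, $\epsilon\le\lambda\le1$ and $0<\lambda_0\le\bar\lambda$. There are $\nu,\nu_0$ and $\theta\in[\epsilon,1/\epsilon]$ for which every configuration satisfies
\[
\cL\ge\cJ^*+c\Delta.
\]
Moreover, if $\lambda_0=\bar\lambda$, then $\cJ^*$ is attained with constant $Q$.
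\end{proposition}
\begin{proof}[Proofs]
See Appendices~\ref{app:low} and~\ref{app:weak}.
\end{proof}

\subsection{Rate Constraints}

We now prove Theorem~\ref{thm:main}. Add the bounds \eqref{eq:rand} with weights $\mu_S$. Since $\sum_S\mu_S=\lambda_0$, $\mu_1+\mu_{12}\le1$ and $\mu_{12}\le\lambda$, Proposition~\ref{prop:master} gives
\begin{multline*}
R_1+\lambda R_2+\lambda_0C\ge\cL+(\lambda-\kappa\rho\eta)(T_1+T_2)\\
-\kappa\rho\big[2\Delta+\PP(|\alpha|<1-w)+\PP(|\beta|<1-w)\big]-o(1).
\end{multline*}
In case (a), take $(\eta,w)=(2,1)$, so that the two probabilities vanish. Apply Proposition~\ref{prop:weak} with $\rho$ so small that $2\kappa\rho\le\min(c,\epsilon)$. In case (b), take $\eta\le1/\kappa$ and an admissible $w$, and apply Proposition~\ref{prop:low} with $A=2\kappa$. In both cases
\begin{equation}\label{eq:conv}
R_1+\lambda R_2+\lambda_0C\ge\cJ^*\qquad\text{for } 0<\lambda_0\le\bar\lambda,
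\end{equation}
where we set $\bar\lambda=1$ in case (b).

At $\lambda_0=\bar\lambda$, an optimal test channel has constant $Q$, so the third point of \eqref{eq:corners} has $C=0$. The minimum in \eqref{eq:support} is then at most $\cJ^*|_{\lambda_0=\bar\lambda}$ for all larger $\lambda_0$. Thus $R_1+\lambda R_2+\lambda_0C$ is at least its minimum over $\cR_c$ for every $\lambda_0>0$. The function $R_c(\cdot,\lambda)$ is convex, nonincreasing and lower semicontinuous. By Legendre duality, $R_1+\lambda R_2\ge R_c(C,\lambda)$. With Proposition~\ref{prop:ach}, this proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor}, take $\lambda=1$ and view the PMF in \eqref{eq:unstr} as a configuration. Add the three constraints with weights $1-\mu_{12}$, $\mu_{12}$ and $\mu_\emptyset$. By \eqref{eq:mi},
\[
R_1+R_2+\lambda_0C\ge\cJ+I(W_1;W_2|Q).
\]
Here $\cJ=\cL\ge\cJ^*$ by Step~3. The last term is the divergence between the laws of $(W_1,W_2,Q)$ under $\EE$ and $\EE_0$. By data processing it is at least the divergence between the two laws of $Y$, which is $\Phi(\rho\gamma)=\ln2-h(p*q)$. So \eqref{eq:conv} holds with this amount added, and the same duality argument applies.

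\subsection{Bounds That Are Uniform in the Noise}

We turn to Theorem~\ref{thm:unif}. Take $\rho\le1/3$, $\theta=1$ and $(\eta,w)=(2,1)$. Let
\[
f(g)=2\Phi(\sqrt g)-2\Phi(\rho g),\qquad\text{so that}\quad R^*(q)=f(\gamma).
\]
For $\rho^2\le1/6$, all Taylor coefficients of $f$ are nonnegative, and the linear one equals $1$. So $f$ is strictly convex, $f'\ge1$, and $f''$ is increasing. (For $\rho^2>1/6$, $f$ is concave near $0$ and time sharing beats $R^*(q)$ for $q$ near $1/2$. Some restriction on $p$ is therefore necessary in part (a).)

Put $g=|\alpha\beta|$ and $x=(|\alpha|-|\beta|)^2$, so that $\Delta=\EE_0[x+2(g-\sigma\alpha\beta)]$. The inequality of arithmetic and geometric means, applied termwise, gives $\Phi(\alpha)+\Phi(\beta)\ge2\Phi(\sqrt g)+x/2$. For odd $k$, \eqref{eq:null} gives
\[
|\EE_0[\alpha^k\beta^k]|=\tfrac12\big|\EE_0[\alpha\beta(\alpha^{k-1}-\beta^{k-1})^2]\big|\le\tfrac12(k-1)^2\,\EE_0x.
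\]
The odd terms of $2\EE_0\phi(\rho\alpha\beta)$ thus total at most $\frac{\rho^3}{1-\rho^2}\EE_0x$ in absolute value. Hence
\begin{equation}\label{eq:sym}
\EE_0[\Phi(\alpha)+\Phi(\beta)-2\phi(\rho\alpha\beta)]\ge\EE_0\big[f(g)+\tfrac38x\big].
\end{equation}

For part (a), let $\Gamma=\EE_0[\alpha\beta|M_1,M_2,K,I]$ and $\sigma=\sgn\Gamma$. Jensen's inequality and $f'\ge1$ give $\EE_0f(g)\ge\EE_0[f(|\Gamma|)+g-\sigma\alpha\beta]$. So the right side of \eqref{eq:sym} is at least $\EE_0f(|\Gamma|)+\frac38\Delta$. If $2\kappa\rho\le3/8$, Proposition~\ref{prop:master} (with $\epsilon=1/4$) yields
\[
\hat R_1+\hat R_2\ge\EE_0f(|\Gamma|).
\]
Since $\EE_0[\tau\Gamma]\to\gamma$, we get $\hat R_1+\hat R_2\ge f(\gamma)-o(1)$, and hence $R_1+R_2\ge R^*(q)$.

If equality holds, strict convexity forces $|\Gamma|\to\gamma$ in probability, and therefore $|\tau|\to1$. Then \eqref{eq:rand} with $S=\{1,2\}$ gives $C\ge\ln2-\Phi(\gamma)=h(q)$. Conversely, the single letter $(\sqrt\gamma,\sqrt\gamma,1,0)$ achieves the sum rate $R^*(q)$ with $C=h(q)$. This proves part (a).

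For part (b), achievability follows from that letter with $q=D$ and from time sharing with the constant output. In the variable $1-2D$, the envelope is the supremum of those tangents of $f$ that are nonpositive at $\rho$. The decoder may be taken deterministic, and $\EE[X_1X_2Y]\ge1-2D-o(1)$. The converse then follows, for $2\kappa\rho\le1/8$, from Proposition~\ref{prop:master} and the next statement.

\begin{proposition}\label{prop:dist}
There is an absolute $\rho_1>0$ such that the following holds for $\rho\le\rho_1$. Let $g_0\in(0,1)$ and $\nu=f'(g_0)$ satisfy $f(g_0)+\nu(\rho-g_0)\le0$. Then every configuration with $\tau=\sigma\in\{\pm1\}$ satisfies
\[
\EE_0[\Phi(\alpha)+\Phi(\beta)-2\phi(\rho\alpha\beta)]\ge f(g_0)+\nu\big(\EE[X_1X_2Y]-g_0\big)+\tfrac18\Delta.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

\appendices

\section{Proof of Lemma~\ref{lem:unbin}}\label{app:lem}

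Write $\rho=r^2$, and let $\varepsilon$ denote the bracket on the right side of the lemma.

\emph{A general estimate.} Suppose that $U_i-X_i-(M,U_{-i},O_i)$ is a Markov chain, and let $\beta_i^\circ=\EE[X_i|M,U_{-i},O_i]$. With $\Psi(t)=\Phi(t)-\Phi(rt)$,
\[
I(X_i;O_i|M,U^n)=\EE[\Psi(\beta_i^\circ)-\Psi(\beta_i)]\ge(1-\rho)\,\EE\, d(\beta_i^\circ\|\beta_i),
\]
because $\Psi-(1-\rho)\Phi$ is convex. By admissibility,
\begin{equation}\label{eq:pinsker}
\|\beta^\circ-\beta\|^2\le\frac{\eta}{(1-\rho)n}\sum_iI(X_i;O_i|M,U^n)+4\varepsilon.
\end{equation}

\emph{Estimates from subsets.} Fix $N\ge2$ with $1-1/N\ge\sqrt{\bar\rho}$. Let $\xi\in[N]^n$ be uniform and independent of everything else. Let $B_j=\{i:\xi_i=j\}$, with complement $A_j$. Suppressing their dependence on $(M,\xi)$, define functions $b,b^j,c^j$ by $b(U^n)=\beta$ and
\[
b^j_i(X^n,U^n)=\EE[X_i|M,\xi,X_{A_j\setminus i},U_{-i}],\qquad c^j_i(X^n)=\EE[X_i|M,\xi,X_{A_j\setminus i}].
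\]
Note that $b_i^j(x,u)$ depends only on $x_{A_j\setminus i}$ and $u_{B_j\setminus i}$.

Let $\iota(s)=\sum_iI(X_i;X_{A\setminus i}|M,U^n,A)$, where $A$ contains each index independently with probability $s$. The chain rule in a uniformly random order gives $\int_0^1\iota(s)\,ds=nT$. Since $\iota$ is nonnegative and nondecreasing, $\iota(1-1/N)\le NnT$. So \eqref{eq:pinsker} gives
\[
\delta^2:=\|b^j(X^n,U^n)-\beta\|^2\le\kappa\varepsilon,
\]
where $\delta$ does not depend on $j$.

From $(\xi,X_{A_j\setminus i})$ one can generate a vector that has the same joint law with $(X^n,M)$ as $U_{-i}$. To do so, pass the visible coordinates through a symmetric channel of correlation $r/(1-1/N)$ and fill in the others uniformly. Hence $\|c^j(X^n)\|\ge\|\beta\|$. Both vectors are coordinatewise conditional expectations of $b^j(X^n,U^n)$. By the Pythagorean identity and the triangle inequality,
\begin{equation}\label{eq:close}
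\|b^j(X^n,U^n)-c^j(X^n)\|\le\delta,\quad\|c^j(X^n)-b(U^n)\|\le2\delta,\quad\|c^j(X^n)-c^{l}(X^n)\|\le4\delta.
\end{equation}

\emph{Resampling.} Let $X^{(0)}=X^n$. Obtain $X^{(j)}$ from $X^{(j-1)}$ by redrawing the coordinates in $B_j$ from the conditional law of $X_{B_j}$ given $(M,X_{A_j})$. Each $(X^{(j)},M,\xi)$ has the law of $(X^n,M,\xi)$. Pass $X^{(N)}$ through a fresh copy of the channel to get $U'$, and set
\[
G=(\xi,U'),\qquad\hat\beta=b(U').
\]
Since $c^j(X^{(j)})=c^j(X^{(j-1)})$, induction and \eqref{eq:close} give $\|c^j(X^{(j)})-\beta\|\le(4j-2)\delta$. Therefore $\|\hat\beta-\beta\|\le4N\delta$, which is the first required bound.

For $i\in B_j$, let $\beta_i'=b_i^j(X^{(j)},U')$. Block $B_j$ does not change after step $j$. So $(X^{(j)},U'_{B_j},M,\xi)$ has the law of $(X^n,U_{B_j},M,\xi)$, and \eqref{eq:close} gives $\|\beta'-\beta\|^2\le N(4N\delta)^2$.

For $i\in B_j$, let $\mathcal H_i$ consist of $M,\xi,U^n,X^{(0)},\dots,X^{(j-1)}$ and all $U'_l$ with $l\ne i$ and $\xi_l\le j$. By construction, $\EE[U_i'|\mathcal H_i]=r\beta_i'$. The chain rule, applied block by block, gives
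\[
H(U'|M,\xi,U^n,X^n)\ge\sum_iH(U_i'|\mathcal H_i).
\]
On the other hand, $H(U'|M,\xi,U^n)\le-\sum_i\EE\ln\frac{1+r\beta_iU_i'}2$. Subtracting, and using $\Phi''\le1/(1-\rho)$ on $[-r,r]$,
\[
I(X^n;G|M,U^n)\le\sum_i\EE\,d(r\beta_i'\|r\beta_i)\le\frac{n\rho}{2(1-\rho)}\|\beta'-\beta\|^2\le\kappa n\varepsilon.
\]
Finally, the definition of $T$ gives $\sum_iI(X_i;G|M,U^n)\le nT+I(X^n;G|M,U^n)$. Since $\eta\le2$, \eqref{eq:pinsker} with $O_i=G$ gives $\|\tilde\beta-\beta\|^2\le\kappa\varepsilon$. \qed

\section{Proof of Propositions}

\subsection{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

Identify signs with elements of $\mathbb F_2$. We use two standard facts \cite{bbcm,csiszar}. Let $(A^n,B^n)$ be IID with $A$ binary, and let $\mathsf H$ be a uniformly random binary $k\times n$ matrix.
\begin{itemize}
\item If $k\ln2\le n(H(A|B)-\epsilon)$, then $\mathsf HA^n$ is asymptotically uniform and independent of $B^n$, in expected total variation.
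\item If $k\ln2\ge n(H(A|B)+\epsilon)$, then $A^n$ can be recovered from $(\mathsf HA^n,B^n)$ with vanishing expected error probability.
\end{itemize}

Fix a coset test channel with IID law $P$, and a triple that satisfies \eqref{eq:region}. Ignoring rounding, let $k\ln2=n(H(V|Q)+\epsilon)$ and $k_j\ln2=n(H(N_j|Q)-\epsilon)_+$. Let $F_j$ be the first $k_j$ entries of $\mathsf HW_j^n$. Fix $\mathsf H$ such that $V^n$ can be recovered from $(\mathsf HV^n,Q^n)$ and each $F_j$ is asymptotically uniform and independent of $(X_j^n,Q^n)$. Since $F_1,F_2$ are independent given $(\uX^n,Q^n)$, the pair is asymptotically uniform and independent of $(\uX^n,Q^n)$.

Suppose first that $Q^n$ and independent uniform $F_1,F_2$ are shared. Encoder $j$ draws $W_j^n$ from $P(\cdot|X_j^n,Q^n,F_j)$ and sends the remaining $k-k_j$ entries of $\mathsf HW_j^n$. This takes rate at most $\bar R_j+2\epsilon$. Charles adds the two syndromes, decodes $V^n$, and generates $Y^n$. The resulting law $\hat P$ is within $o(1)$ of $P$ in total variation.

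Write $o=(\underline x^n,y^n)$. Let $\mathcal T$ be the event that $\hat P(o|Q^n,F_S)\le e^{n(J_S+2\epsilon)}p^n_{\uX Y}(o)$ for all $S$. Under $P$, the ratio
\[
\hat P(Y^n|\uX^n,Q^n,F_S)\big/P(Y^n|\uX^n,Q^n,W_S^n)
\]
has mean at most one. Under $\hat P$, the source is independent of $(Q^n,F_1,F_2)$. So Markov's inequality and the law of large numbers give $P(\mathcal T)\to1$, and hence $\hat P(\mathcal T)\to1$.

We now reduce the shared randomness. Draw independent codewords $Q^n(l_0)$ for $l_0\le e^{n(C+3\epsilon)}$, and independent uniform $F_j(l_0,l_j)$ for $l_j\le e^{n(R_j-\bar R_j)}$. The common randomness selects $l_0$. Encoder $j$ selects $l_j$ uniformly and privately, and appends it to its message. The law of $(\uX^n,Y^n)$ is then the average of $\hat P(o|Q^n(l_0),F_1(l_0,l_1),F_2(l_0,l_2))$.

Let $Z(o)$ be this average with each term restricted to $\mathcal T$. The discarded mass has expectation $o(1)$, and $\EE Z(o)=\hat P(o,\mathcal T)$. Terms with different $l_0$ are independent. Consider the pairs of terms that share $l_0$ and whose indices $l_j$ agree exactly for $j\in S$. They form a fraction at most $e^{-n(J_S+3\epsilon)}$ of all pairs. Conditioning on $(Q^n,F_S)$ shows that each has expected product at most $e^{n(J_S+2\epsilon)}p^n_{\uX Y}(o)\hat P(o)$. Thus
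\[
\operatorname{Var}Z(o)\le4e^{-n\epsilon}p^n_{\uX Y}(o)\hat P(o),\qquad\sum_o\EE|Z(o)-\EE Z(o)|\le2e^{-n\epsilon/2},
\]
the latter by the Cauchy--Schwarz inequality. Some codebook therefore has vanishing total variation error. Letting $\epsilon\to0$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:master}}\label{app:master}

We have $n\hat R_1=I(X_1^n;M_1|U^n,K)+I(U^n;M_1|K)$. By the definition of $T_1$,
\begin{equation}\label{eq:first}
\tfrac1nI(X_1^n;M_1|U^n,K)=\EE[\Phi(\alpha)-\Phi(r\alpha)]+T_1.
\end{equation}

Apply Lemma~\ref{lem:unbin} to $(X_2^n,M_2)$ for each value of $K$, and let $B=(M_2,G,K)$. Write $\hat\beta,\tilde\beta$ for the $I$th coordinates of the resulting vectors. Since $M_1-(U^n,K)-B$ is a Markov chain,
\begin{align}
I(U^n;M_1|K)&\ge I(U^n;M_1|B)\ge\sum_i\big[H(U_i|B,U_{-i})-H(U_i|M_1,B)\big]\notag\\
&=\sum_i\big[I(U_i;M_1|B,U_{-i})-I(U_i;U_{-i}|M_1,B)\big].\label{eq:second}
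\end{align}

Replacing $M_2$ by $(M_2,G)$ gives a configuration in which $\tilde\beta$ replaces $\beta$. By \eqref{eq:mi}, the first terms in \eqref{eq:second} have average
\[
I(U_I;M_1|Q)-I(M_1;B|Q)=\EE\Phi(r\alpha)-\EE_0\phi(\rho\alpha\tilde\beta).
\]
We have $\EE_0[\tilde\beta|M_1,M_2,Q]=\beta$, and $\phi''\le1/(1-\rho)$ on $[-\rho,\rho]$. Hence
\[
\EE_0\phi(\rho\alpha\tilde\beta)\le\EE_0\phi(\rho\alpha\beta)+\frac{\rho^2}{2(1-\rho)}\EE(\tilde\beta-\beta)^2.
\]

For the second terms, note that the mean of $U_I$ given $(M_1,B,Q)$ is
\[
\tanh\big(\artanh(r\alpha)+\artanh(r\tilde\beta)\big).
\]
Let $\hat\alpha$ be $\sigma\theta\hat\beta$ clipped to $[-1,1]$. Substituting $(\hat\alpha,\hat\beta)$ for $(\alpha,\tilde\beta)$ gives a predictor that depends only on $(M_1,B,I)$. The conditional mutual information is at most the expected divergence to any such predictor. We use $d(\tanh u\|\tanh v)\le(u-v)^2/2$ and the fact that the density with respect to $\EE_0$ is at most $2$. This gives
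\[
\frac1n\sum_iI(U_i;U_{-i}|M_1,B)\le\frac{\rho}{(1-\rho)^2}\,\EE_0\big(|\alpha-\hat\alpha|+|\tilde\beta-\hat\beta|\big)^2.
\]
Since $|\alpha-\hat\alpha|\le|\alpha-\sigma\theta\beta|+\theta|\beta-\hat\beta|$, the right side is at most $\kappa\rho[\Delta+\EE(\hat\beta-\beta)^2+\EE(\tilde\beta-\beta)^2]$.

Adding \eqref{eq:first} and applying Lemma~\ref{lem:unbin} proves the bound on $\hat R_1$. The bound on $\hat R_2$ is symmetric, because $\EE_0(\beta-\sigma\alpha/\theta)^2=\Delta/\theta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

In Propositions~\ref{prop:low}--\ref{prop:dist}, both sides of each inequality are averages over $Q$. So we take $Q$ constant. We first derive an expansion that is also used in the next two proofs. It is valid when $\mu:=\lambda_0\le\lambda$, and its constants depend only on $\epsilon$.

\emph{The expansion.} In this range of $\lambda_0$ we have $\cL=\EE_0\ell$, where
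\[
\ell=\Phi(\alpha)+\lambda\Phi(\beta)-(1+\lambda)\phi(\rho\alpha\beta)+\mu(1+\rho\alpha\beta)\Phi(\tau)-\mu\Phi(\gamma)-\nu(\tau\alpha\beta-\gamma)-\nu_0\tau.
\]
Let $t\in[0,1]^3$ minimize
\[
j(t)=\Phi(t_1)+\lambda\Phi(t_2)-(1+\lambda)\Phi(\rho t_1t_2)+\mu[\Phi(t_3)-\Phi(\gamma)]
\]
subject to $t_1t_2t_3=\gamma$. This is the cost of the single letter $(t,0)$, so $j(t)\ge\cJ^*$. Since $\Phi'(1)=\infty$, every coordinate of $t$ lies in $(\gamma,1)$. Let $\nu$ be the Lagrange multiplier, so that $\nabla j=\nu\nabla(t_1t_2t_3)$. Put
\[
g_0=t_1t_2,\qquad\nu_0=\nu\rho g_0^2,\qquad\theta=t_1/t_2.
\]
In particular $\mu\Phi'(t_3)=\nu g_0$.

Let $s=\sgn\alpha\cdot\sgn\beta$ and $g=|\alpha\beta|$, and set
\[
a=t_1-|\alpha|,\qquad b=t_2-|\beta|,\qquad e=t_3-s\tau.
\]
Write $d_1=d(t_1-a\|t_1)$, $d_2=d(t_2-b\|t_2)$ and $d_3=d(t_3-e\|t_3)$. Using stationarity to cancel the linear terms,
\begin{multline*}
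\ell-j(t)=d_1+\lambda d_2+\mu(1+\rho sg)d_3-\nu t_3ab\\
+\nu e(g-g_0)(1-\rho sg_0)+s\,\Omega(g)+O(\rho)(a^2+b^2),
\end{multline*}
where
\[
\Omega(g)=\mu\rho\Phi(t_3)g-\nu_0t_3-(1+\lambda)[\phi(\rho g)-\Phi(\rho g)].
\]

We remove the term $s\,\Omega(g)$ with the help of \eqref{eq:null}. Fix $w_0\in(0,1/4]$, and call the set $\max(|a|,|b|,|e|)\le w_0$ \emph{the box}. Define
\[
z=a|\beta|1_{\{|a|\le w_0\}}+b|\alpha|1_{\{|b|\le w_0\}},\qquad\cN=s(\zeta_0g+\zeta_1z),
\]
with $\zeta_0=\Omega(g_0)/g_0$ and $\zeta_1=\zeta_0-\Omega'(g_0)$. Both coefficients equal $-\nu\rho\gamma+O(\rho)$, and $\EE_0\cN=0$ by \eqref{eq:null}. On the box, $z=g_0-g-ab$, so $\Omega(g)-s\cN=\zeta_1ab+O(\rho)(a^2+b^2)$. Therefore, on the box,
\begin{multline}\label{eq:box}
\ell-\cN-j(t)\ge d_1+\lambda d_2-\nu t_3ab+(1-\rho)\mu d_3\\
-2\nu|e|(|a|+|b|)-\kappa\rho(1+\nu)(a^2+b^2).
\end{multline}

We also need the following bound, valid once $v$ is close enough to $1$ in terms of $w_0$:
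\begin{equation}\label{eq:steep}
d(v-y\|v)\ge\frac{\Phi'(v)}{2w_0}\,y^2\qquad(v-1\le y\le w_0).
\end{equation}
Indeed, $d(v-y\|v)/y^2$ decreases in $y$, because $\Phi''$ increases on $[0,1)$. At $y=w_0$, the divergence is at least $w_0\Phi'(v)-\ln2$.

Finally, suppose $t_3>w_0$. On the box we then have $\sigma=s$, so that
\begin{equation}\label{eq:mis}
(\alpha-\sigma\theta\beta)^2=(a-\theta b)^2.
\end{equation}

\emph{Low noise.} Let $\lambda=1$ and $\gamma\to1$. All limits below are uniform in $p\ge\epsilon$ and $\mu\in(0,1]$. Each $t_i$ tends to $1$. By stationarity, $\nu\to\infty$, and each of $\Phi'(t_1)$, $\Phi'(t_2)$ and $\mu\Phi'(t_3)$ equals $(1+o(1))\nu$.

By \eqref{eq:steep}, the right side of \eqref{eq:box} is eventually at least
\[
\nu\Big(\frac{1-\rho}{3w_0}-\kappa\Big)(a^2+b^2+e^2).
\]
Fix $w_0\le\epsilon/2$ so small that this is at least $\nu(a^2+b^2)$.

Outside the box, write $u=s\tau$. Dividing the definitions of $\ell$ and $\cN$ by $\nu$ gives
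\[
\frac{\ell-\cN-j(t)}\nu=1-ug+\rho s(g-u+z)+o(1),
\]
where $-o(1)\le z\le\min(1-g,2w_0)$. If $s=1$, this is at least $(1-\rho)(1-ug)-o(1)$, because $|g-u|\le1-ug$. If $s=-1$, the main term is affine in $u$. It is at least $1-g$ at $u=1$, and at least $\frac{1-\rho}2(1+g)$ at $u=-1$. So in both cases it is at least $\frac{1-\rho}2(1-ug)-o(1)$. Outside the box, $1-ug\ge w_0$.

Altogether,
\[
\ell-\cN-j(t)\ge c\nu\big(a^2+b^2+1_{\{\text{outside the box}\}}\big).
\]
Take expectations, and use \eqref{eq:mis}, Markov's inequality and $\nu\to\infty$. This proves the stated inequality with $j(t)$ in place of $\cJ^*$. Applied to an optimal coset test channel, it shows that $j(t)=\cJ^*$. \qed

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

It suffices to show that every sequence of allowed parameters with $\rho\to0$ has a subsequence along which the conclusions hold with a fixed $c>0$. We may assume that $\gamma,\lambda,\lambda_0$ converge. All assertions below are meant far enough along the subsequence.

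\noindent\textbf{Case 1: $\lambda_0\to0$.} Use the expansion of Appendix~\ref{app:low}. Along a subsequence, $t$ tends to a minimizer $t^*$ of $\Phi(t_1)+\lambda\Phi(t_2)$ subject to $t_1t_2t_3=\gamma$. This minimizer has $t_3^*=1$ and $t_1^*,t_2^*\in(\gamma,1)$. The multiplier $\nu$ tends to a finite positive limit.

With the limiting parameters, the function $\Phi(u)+\lambda\Phi(v)-\nu uv$ is stationary at $(t_1^*,t_2^*)$. It is strongly convex in $(u^2,v^2)$. So that point is its only minimizer on $[0,1]^2$, and its Hessian there is positive definite.

For all small $w_0$ we therefore have $d_1+\lambda d_2-\nu t_3ab\ge c(a^2+b^2)$ on the box, with $c$ independent of $w_0$. By \eqref{eq:steep}, $\mu d_3\ge\nu g_0e^2/(2w_0)$. For a small fixed $w_0$, \eqref{eq:box} then gives $\ell-\cN-j(t)\ge c(a^2+b^2)$ on the box.

Moreover, $\ell-\cN-j(t)$ converges uniformly to $\Phi(\alpha)+\lambda\Phi(\beta)-\nu\tau\alpha\beta$ minus its minimum. This limit vanishes only at $(|\alpha|,|\beta|,s\tau)=t^*$. So outside the box, $\ell-\cN-j(t)$ is bounded below by a positive constant. By \eqref{eq:mis}, $\cL\ge j(t)+c\Delta\ge\cJ^*+c\Delta$.

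\noindent\textbf{Case 2: $\lambda_0$ has a positive limit.}

\emph{Multipliers.} For a letter $(t,m)$, put $t_S=\prod_{j\in S}t_j$ and
\[
\gamma_{12}=t_3,\qquad\gamma_1=t_2t_3,\qquad\gamma_\emptyset=t_1t_2t_3.
\]
The set $S=\{2\}$ has weight zero and is omitted from now on. We have
\[
\EE\Phi(\tau_S)=\sum_\pm\frac{1\pm\rho t_S}2\,\Phi(m\pm\gamma_S).
\]
Write $\cL(t,m)$ for the Lagrangian of the letter.

Consider the least cost of a mixture of letters, as a function of the average of $(m,t_1t_2t_3)$. This function is convex and uniformly bounded on the square $|u|+|v|\le1$. Let $(\nu_0,\nu)$ be a subgradient at the interior point $(0,\gamma)$. Then $\cL(t,m)\ge\cJ^*$ for all letters, with equality at the letters of every optimal mixture. The subgradients are bounded, so we may assume that they converge. Then $\cL$ converges uniformly over configurations to a limit $\cL^\infty$, which has the same two properties for the limiting problem with $\rho=0$.

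\emph{The limiting problem.} In this paragraph and the next, all parameters take their limiting values. Replacing $m\ne0$ by $0$ strictly lowers the cost of a letter. So all letters of an optimal mixture have $m=0$. One of them, $t^*$, has $t_1^*t_2^*t_3^*\ge\gamma$. It minimizes $\cL^\infty$, so $t^*\in(\gamma,1)^3$. Stationarity in $m$ gives $\nu_0=0$. Up to a constant,
\[
\cL^\infty(t,0)=\Lambda(t)-\nu t_1t_2t_3,\qquad\Lambda(t)=\Phi(t_1)+\lambda\Phi(t_2)+\sum_S\mu_S\Phi(\gamma_S).
\]
Let $\Lambda_0=\cL^\infty(0,0)-\cL^\infty(t^*,0)\ge0$. Then $\nu>0$ and $\Lambda(t)+\Lambda_0\ge\nu t_1t_2t_3$, with equality exactly at the minimizers.

In the variables $\ln t_i$, the function $\ln(\Lambda+\Lambda_0)$ is the logarithm of a positive sum of exponentials whose exponents affinely span $\mathbb R^3$. Its Hessian is thus positive definite, while $\ln(\nu t_1t_2t_3)$ is affine. Hence $t^*$ is a nondegenerate minimizer. The only other possible minimizer is $t=0$, which occurs if $\Lambda_0=0$. In that event, stationarity and $u\Phi'(u)\ge2\Phi(u)$ give
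\[
\Lambda(t^*)=\nu t_1^*t_2^*t_3^*=t_3^*\,\partial_3\Lambda(t^*)\ge2\sum_S\mu_S\Phi(\gamma_S).
\]
Since $\gamma_S\ge\gamma$ at $t^*$, this implies $\lambda_0\Phi(\gamma)\le2\ln2$. So $\Lambda_0>0$ when $\lambda_0=\bar\lambda$.

\emph{Projection of a configuration.} Given any configuration, let
\[
t_1^2=\EE\alpha^2,\qquad t_2^2=\EE\beta^2,\qquad m=\EE_0\tau,\qquad t_1t_2t_3=\EE_0[\tau\alpha\beta],
\]
with $t_1,t_2\ge0$, and $t_3=0$ if $t_1t_2=0$. If $t_1t_2>0$, let
\[
\omega_{12}=\frac{\alpha\beta}{t_1t_2},\qquad\omega_1=\frac{\alpha X_2}{t_1},\qquad\omega_\emptyset=X_1X_2.
\]
Under $\EE_0$, each $\omega_S$ has mean $0$ and variance $1$. Moreover,
\[
\tau_S=m+\gamma_S\omega_S+e_S,\qquad\EE\Phi(\tau_S)=\EE_0[(1+\rho t_S\omega_S)\Phi(\tau_S)],
\]
where $e_S$ is orthogonal to $1$ and $\omega_S$ under $\EE_0$. In all cases $\EE_0\tau_S^2\ge m^2+\gamma_S^2$. The function $v\mapsto\Phi(\sqrt v)$ is convex with slope at least $1/2$. By Jensen's inequality,
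\begin{equation}\label{eq:proj}
\cL^\infty\ge\cL^\infty(t,0)+\tfrac12\mu_{12}m^2.
\end{equation}
We fix a small $w_0>0$ and treat three ranges of $(t,m)$.

\emph{(i) Within $w_0$ of $(t^*,0)$.} Let
\[
\mathsf v=\EE(\alpha^2/t_1^2-1)^2+\EE(\beta^2/t_2^2-1)^2.
\]
Each $\omega_S$ is bounded, and $\EE_0(\omega_S^2-1)^2\le\kappa\mathsf v$. Also $|\EE_0\omega_S^3|\le\mathsf v$. This third moment vanishes unless $S=\{1,2\}$. In that case it factorizes, and $|\EE(\alpha/t_1)^3|=|\EE[(\alpha/t_1)(\alpha^2/t_1^2-1)]|\le\sqrt{\mathsf v}$, with the same bound for $\beta$.

We claim that every smooth function $\Xi$ of two variables satisfies
\begin{equation}\label{eq:hermite}
\EE_0\Xi(\omega_S,\tau_S-m)=\tfrac12\sum_\pm\Xi(\pm1,\pm\gamma_S)+O(\|\Xi\|_{C^4})\big(\mathsf v+\EE_0e_S^2\big),
\end{equation}
where the norm is taken over a bounded rectangle containing the arguments. Let $\pi_3$ be the cubic that matches $\Xi(\omega,\gamma_S\omega)$ and its derivative at $\omega=\pm1$. Let $\pi_1$ be the affine function that matches $\partial_2\Xi(\omega,\gamma_S\omega)$ at $\omega=\pm1$. Then
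\[
\Xi(\omega,\gamma_S\omega+e)=\pi_3(\omega)+e\,\pi_1(\omega)+O(\|\Xi\|_{C^4})\big((\omega^2-1)^2+e^2\big).
\]
Taking expectations and using the orthogonality of $e_S$ proves \eqref{eq:hermite}.

Fix $\bar t\in(t_3^*,1)$. Smoothly cut off the second derivative of $\Phi(\sqrt v)$ between $\bar t^{\,2}$ and $1$. This gives a smooth even function $\tilde\Phi$ on $\mathbb R$ that equals $\Phi$ on $[-\bar t,\bar t]$ and is at most $\Phi$ on $[-1,1]$. The function $\tilde\Phi(\sqrt v)$ is still convex with slope at least $1/2$. Hence
\[
\EE_0\tilde\Phi(\tau_S-m)\ge\tilde\Phi(\gamma_S)+\tfrac12\EE_0e_S^2.
\]
Apply \eqref{eq:hermite} to $\Xi(\omega,y)=(1+\rho t_S\omega)\tilde\Phi(m+y)-\tilde\Phi(y)$, whose norm is $O(\rho+w_0)$. Adding the two estimates,
\[
\EE\Phi(\tau_S)\ge\sum_\pm\frac{1\pm\rho t_S}2\Phi(m\pm\gamma_S)+\tfrac12\EE_0e_S^2-\kappa(\rho+w_0)\big(\mathsf v+\EE_0e_S^2\big).
\]
Similarly, \eqref{eq:hermite} gives $\EE_0\phi(\rho\alpha\beta)=\Phi(\rho t_1t_2)+O(\rho)\mathsf v$. The power series gives $\EE\Phi(\alpha)\ge\Phi(t_1)+\frac1{12}\operatorname{Var}\alpha^2$, and likewise for $\beta$. For small $w_0$ we conclude that
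\[
\cL\ge\cL(t,m)+c\big(\mathsf v+\EE_0e_{12}^2\big).
\]

The function $\cL^\infty(t,m)$ is even in $m$, with positive second derivative in $m$. Its Hessian at $(t^*,0)$ is therefore positive definite. The convergence holds in $C^2$ near that point, so $\cL(t,m)$ is uniformly strongly convex on the ball of radius $w_0$. Let $(t',m')$ be its minimizer on the closed ball, and set $\theta=t_1'/t_2'\in[\epsilon,1/\epsilon]$. Then
\[
\cL\ge\cJ^*+c\big(|t-t'|^2+\mathsf v+\EE_0e_{12}^2\big).
\]

The last bracket dominates $c\Delta$. Indeed, with $s=\sgn\alpha\cdot\sgn\beta$,
\[
|\alpha-\sigma\theta\beta|\le\big||\alpha|-t_1\big|+\theta\big||\beta|-t_2\big|+|t_1-\theta t_2|+2\theta\,1_{\{\sigma\ne s\}}.
\]
The first two terms have second moment $O(\mathsf v)$, and the third is $O(|t-t'|)$. The event $\sigma\ne s$ forces $|\omega_{12}|\le1/2$ or $|e_{12}|\ge t_3/2-w_0$. So its probability is $O(\mathsf v+\EE_0e_{12}^2)$.

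\emph{(ii) Within $w_0$ of $(0,0)$.} We have $\Phi(u)\ge u^2/2$ and $\phi(u)\le u^2$. By Jensen's inequality, $\EE\Phi(\tau_S)\ge\Phi(m+\rho t_1t_2t_3)$. Hence
\[
\cL\ge\cL(0,m)+\tfrac12(t_1^2+\lambda t_2^2)-\kappa w_0t_1t_2\ge\cJ^*+c(t_1^2+t_2^2).
\]
This suffices, since $\Delta\le2(t_1^2+\theta^2t_2^2)$.

\emph{(iii) Elsewhere.} By \eqref{eq:proj}, compactness and uniform convergence, $\cL\ge\cJ^*+c$. This suffices, since $\Delta$ is bounded.

Finally, let $\lambda_0=\bar\lambda$. Then $\Lambda_0>0$, so the argument of (iii) applies to all letters outside the ball of (i). The letters of an optimal mixture therefore lie in that ball. By strong convexity they coincide. \qed

\subsection{Proof of Proposition~\ref{prop:dist}}\label{app:dist}

We have $\EE[X_1X_2Y]=\EE_0[\sigma(\alpha\beta+\rho)]$.

For $g_0$ near $1$, use Appendix~\ref{app:low} with $\epsilon=1/4$, $\lambda=1$, $\mu=0$, $\gamma=g_0$, $t=(\sqrt{g_0},\sqrt{g_0},1)$ and $\nu_0=\nu\rho$. Stationarity in $t_1$ and $t_2$ is the equation $\nu=f'(g_0)$. Since $\tau=\pm1$, we have $e=0$ on the box. So the terms involving $e$ and $d_3$, the only ones that required stationarity in $t_3$ and the exact value of $\nu_0$, are absent there. We still have $\zeta_0/\nu=-\rho+o(1)$ and $\zeta_1/\nu=-\rho+o(1)$. The low-noise argument therefore proves the claim for all $\rho\le1/3$ and $g_0\ge g_1$, where $g_1<1$ is absolute.

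Now let $g_0\le g_1$. Then $1\le\nu\le\nu_1$ for an absolute constant $\nu_1$. Take $\rho_1=1/(8\nu_1)$. Let $B(g)=f(g)-f(g_0)-\nu(g-g_0)$. By \eqref{eq:sym}, it suffices to prove
\begin{equation}\label{eq:goal}
\nu\rho\,\EE_0\sigma\le\EE_0\Big[B(g)+\frac x4+\frac\nu2(g-\sigma\alpha\beta)\Big].
\end{equation}

The hypothesis says that $\nu\rho\le B(0)$. We also have $\nu\rho\le g_0^2/2$. For $g_0>1/2$, this follows from the choice of $\rho_1$. For $g_0\le1/2$, it follows from
\[
B(0)\le\sum_{k\ge2}\frac{(k-1)g_0^k}{k(2k-1)}\le\frac{g_0^2}3.
\]
In particular $g_0\ge\sqrt{2\rho}\ge4\rho$.

Define
\[
\chi=\frac g{g_0}\Big(2-\frac{\alpha^2+\beta^2}{2g_0}\Big),\qquad\text{so that}\qquad1-\chi=\Big(1-\frac g{g_0}\Big)^2+\frac{gx}{2g_0^2}\ge0.
\]
By \eqref{eq:null}, $\EE_0[s\chi]=0$. Since $f''$ is increasing, $B(g)\ge(1-g/g_0)^2B(0)$. Therefore
\[
\nu\rho(1-\chi)\le B(g)+x/4.
\]
We have $\sigma-s\chi\le1-\chi$ unless $\sigma=1$ and $s=-1$. In that case there is an extra term $2\chi\le4g/g_0$, and
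\[
\nu\rho\cdot\frac{4g}{g_0}\le\nu g=\frac\nu2(g-\sigma\alpha\beta).
\]
Taking the expectation of $\nu\rho(\sigma-s\chi)$ proves \eqref{eq:goal}. \qed

\begin{thebibliography}{99}

\bibitem{app1} T.~A. Atif, A.~Padakandla, and S.~S. Pradhan, ``Source coding for synthesizing correlated randomness,'' arXiv:2004.03651, 2020.

\bibitem{app2} T.~A. Atif, A.~Padakandla, and S.~S. Pradhan, ``Synthesizing correlated randomness using algebraic structured codes,'' arXiv:2103.07339, 2021.

\bibitem{km} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp. 219--221, 1979.

\bibitem{kp} D.~Krithivasan and S.~S. Pradhan, ``Distributed source coding using abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1495--1519, 2011.

\bibitem{wag} A.~B. Wagner, ``On distributed compression of linear functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp. 79--94, 2011.

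\bibitem{wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp. 163--179, 1975.

\bibitem{cuff} P.~Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp. 7071--7096, 2013.

\bibitem{kurri} G.~R. Kurri, V.~Ramachandran, S.~R.~B. Pillai, and V.~M. Prabhakaran, ``Multiple access channel simulation,'' arXiv:2102.12035, 2021.

\bibitem{nw} C.~Nair and Y.~N. Wang, ``On optimal weighted-sum rates for the modulo sum problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{tw} Y.~Tsujino and S.~Watanabe, ``The condition for structured coding to improve random coding in the binary modulo-sum problem,'' arXiv:2606.25570, 2026.

\bibitem{csx1} J.~Chen, H.~Sun, and Y.~Xu, ``Rate region of two-terminal source coding at low distortions,'' arXiv:2612.09050, 2026.

\bibitem{csx2} J.~Chen, H.~Sun, and Y.~Xu, ``Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion,'' arXiv:2612.36420, 2026.

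\bibitem{wa} A.~B. Wagner and V.~Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp. 1919--1937, 2008.

\bibitem{zy} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp. 1440--1452, 1998.

\bibitem{mmrv} K.~Makarychev, Y.~Makarychev, A.~Romashchenko, and N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, no.~2, pp. 147--166, 2002.

\bibitem{mmu} C.~M\'easson, A.~Montanari, and R.~Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~12, pp. 5277--5307, 2008.

\bibitem{osrb} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, pp. 6760--6786, 2014.

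\bibitem{bbcm} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, pp. 1915--1923, 1995.

\bibitem{csiszar} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~4, pp. 585--592, 1982.

\end{thebibliography}

\end{document}
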